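# How Weight Decay Decides Whether Shot Noise Certifies Quantum Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Native noise can bring a trained quantum neural network (QNN) geometrically close to its retrained reference, yet with exact expectations the two may remain perfectly distinguishable. We ask whether finite-shot measurement closes this gap. Shot noise lies on a lattice that changes when data are deleted, so we analyze its exact distribution, assuming a noisy readout and a hidden smooth initialization. For $n$ training examples, we prove that Wasserstein proximity implies certified unlearning for exponentially many steps in $n$, with no injected noise, convexity, or unlearning update. Under contraction, deleting $m$ examples has sensitivity $O(m/\sqrt n)$, and we determine the exact limiting sensitivity. Whether the certificate lasts forever depends on the arithmetic of the weight-decay factor $\rho$. It does if $1/\rho$ is a non-integer rational, is any algebraic number other than a Pisot or Salem number, or avoids a set of Hausdorff dimension zero. If $1/\rho$ is a Pisot number, such as $2$ or the golden ratio, the sensitivity tends to one with training time, for every circuit and dataset and all but countably many depolarizing strengths.

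## 1 Introduction

Machine unlearning seeks a model that behaves as if selected examples had never been used (Cao & Yang, 2015). It is certified when the released model is statistically close to one retrained without them (Guo et al., 2020). If training is sufficiently noisy, the original model may already meet this standard (Sekhari et al., 2021).

QNN training is noisy by nature. Anonymous (2026) bounds the 2-Wasserstein distance between trained and retrained QNN distributions, and shows that channel noise can reduce the bound. That work also gives an exact-expectation example in which the distance vanishes while deletion sensitivity stays maximal. Finite-shot fluctuations enter its analysis as a term that loosens the geometric bound.

One might expect those fluctuations to supply the missing certificate, as Gaussian noise would. However, a finite-shot gradient is an integer vector times a constant that depends on the dataset size. A single observed update therefore reveals, with high probability, that an example was deleted. With weight decay $\rho$, the final parameter is a rescaled expansion in base $1/\rho$ whose digits are these integer vectors. Our key question is: *Does shot noise hide the deletion in the final parameter, or do its low-order digits keep a record of it?*

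We give three results.

- **Geometric proximity implies certification.** We bound deletion sensitivity by the Wasserstein discrepancy, without assumptions on the loss landscape. The bound holds for exponentially many steps at every $\rho$, and for all time under an explicit arithmetic condition (Theorem 1).
- **Exact sensitivity.** Under contraction, we compute the limiting sensitivity and show that the deletion capacity has order $\sqrt n$ (Corollary 1, Theorem 2).
- **An arithmetic obstruction.** When $1/\rho$ is a Pisot number, long training makes the deletion perfectly detectable (Theorem 3). This settles the question for every algebraic base other than the Salem numbers.

## 2 Related Works & Preliminaries

**Privacy of the Last Iterate.** Hiding intermediate iterates can improve privacy (Feldman et al., 2018). With injected Gaussian noise, it yields guarantees that are uniform in training time (Altschuler & Talwar, 2022; Chien et al., 2024). Those arguments use noise that is almost invariant under all small translations, which lattice noise is not. Binomial noise has been analyzed for a single release on a common lattice (Agarwal et al., 2018). Mironov (2012) showed that low-order digits can defeat a floating-point privacy mechanism. Our obstruction occurs in exact arithmetic.

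**Privacy from Quantum Noise.** The closest positive result is by Ngo et al. (2026), who credit shot noise toward a privacy budget and use depolarization to bound its variance from below. They model the shot estimates as Gaussian and compose over steps. Without injected noise, their bound covers $O(n/M)$ full-batch steps at a fixed privacy target, where $M$ is the shot budget. Sedrakyan et al. (2026) also use a Gaussian approximation, and argue that native noise is not a practical substitute for calibrated noise. We work with the exact measurement law and allow an unbounded horizon.

**Bernoulli Convolutions.** A real algebraic integer $b>1$ is a *Pisot number* if its other conjugates lie in the open unit disc. It is a *Salem number* if they lie in the closed disc, with at least one on the circle. The rational Pisot numbers are $2,3,\dots$, and no Salem number is rational. Erdős (1939) proved that the law of $\sum_k\pm b^{-k}$ is singular for Pisot $b$. Varjú (2019) and Kittle (2024) proved absolute continuity for explicit algebraic bases by combining entropy estimates from disjoint blocks of digits, a strategy we adapt. Cheng et al. (2026) give a sharp criterion for independent binary digits at algebraic non-Salem bases in $(1,2)$, while the quartic Salem numbers in $(1,2)$ give singular laws (OpenAI, 2026).

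Our digits are dependent, since each gradient is measured at a parameter determined by the earlier ones. For such place-dependent systems, Bárány et al. (2022) obtain absolute continuity for almost every parameter under transversality. We need a prescribed base and a quantitative comparison of two laws. Camuto et al. (2021) previously used iterated function systems to study the generalization of stochastic optimizers.

## 3 Deletion Sensitivity under Shot Noise

Section 3.1 fixes the training procedure. Section 3.2 converts geometric bounds into certificates, Section 3.3 computes the sensitivity under contraction, and Section 3.4 gives the obstruction.

### 3.1 Finite-Shot Retraining and Approximate Unlearning

Let $D$ contain $n$ examples $z=(x,y)$ with $y\in\{\pm1\}$. Let $F\subset D$ contain $m$ of them, with $1\le m\le n/2$, and put $R=D\setminus F$. Let $f_\theta(x)$, $\theta\in\mathbb R^p$, be the mean of the noisy circuit's $\pm1$ readout. We assume:

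- **(A1)** In each coordinate $\theta_j$, the function $f_\theta(x)$ is a linear combination of $1$, $\cos\theta_j$ and $\sin\theta_j$.
- **(A2)** $|f_\theta(x)|\le1-\kappa$ for some $\kappa>0$ and all $\theta,x$.
- **(A3)** The initialization is not released. It has a density $\pi_0$ with finite second moment and integrable gradient.

(A1) holds when each parameter enters one Pauli rotation, with arbitrary parameter-independent channels anywhere in the circuit. It gives the parameter-shift rule, so every partial derivative of $f$, of any order, is bounded by one. Readout depolarization of strength $q>0$ gives (A2) with $\kappa=q$. Gaussian initialization satisfies (A3).

For $Z\in\{D,R\}$, training minimizes
$$\mathcal L_Z(\theta)=\frac1{2|Z|}\sum_{(x,y)\in Z}(f_\theta(x)-y)^2+\frac\lambda2|\theta|^2$$
with step size $\eta$. We assume $\rho:=1-\eta\lambda\in(0,1)$ and write $b=1/\rho$.

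We use the unbiased estimator of Sweke et al. (2020), as in Anonymous (2026). For each example and step, independent batches of $M$ shots give estimates $\hat f$ at $\theta$ and $\hat f_{j,\pm}$ at $\theta\pm(\pi/2)e_j$. The example's gradient estimate $G_z$ has coordinates $(\hat f-y)(\hat f_{j,+}-\hat f_{j,-})/2$. Both $M(\hat f-y)$ and $M(\hat f_{j,+}-\hat f_{j,-})$ are even integers, so the update is
$$\Theta_{Z,k}=\rho\,\Theta_{Z,k-1}+h_ZX_k,\qquad h_Z=\frac{2\eta}{|Z|M^2},\qquad X_k=-\frac{M^2}2\sum_{z\in Z}G_z\in\mathbb Z^p.\tag{1}$$

Let $P_{Z,k}$ be the law of $\Theta_{Z,k}$. Following Anonymous (2026), the geometric discrepancy and the *deletion sensitivity* of leaving the model unchanged are
$$w_K=W_2(P_{D,K},P_{R,K}),\qquad \mathcal S_\epsilon(K)=\max\{\mathsf H_{e^\epsilon}(P_{D,K}\|P_{R,K}),\ \mathsf H_{e^\epsilon}(P_{R,K}\|P_{D,K})\},$$
where $\mathsf H_t(P\|Q)=\sup_E\{P(E)-tQ(E)\}$. The unchanged model satisfies $(\epsilon,\delta)$-unlearning exactly when $\mathcal S_\epsilon(K)\le\delta$.

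Constants $C,c_0,c_1>0$ depend only on $p,M,\kappa,\eta,\lambda,\pi_0$, and on the contraction factor when one is assumed. In particular, they do not depend on $n$, $m$, $K$ or the data.

Step-by-step accounting cannot give a useful bound on $\mathcal S_\epsilon$. For $m=1$, the increment $h_DX_k$ belongs to $h_R\mathbb Z^p$ only if $n$ divides every coordinate of $X_k$. Since $|X_k|\le Cn$, Lemma 1(a) below shows that this has probability $O(n^{-1/2})$. The two transition kernels are thus almost mutually singular.

### 3.2 From Geometric Proximity to Certification

Write $\langle u\rangle$ for the distance from $u$ to the nearest integer.

**Definition 1** (Non-resonant weight decay). *The factor $\rho$ is* non-resonant *if there is $a\in(0,1/2)$ such that, for all sufficiently large $\ell$, no $\xi\in(1,b^{(1+a)\ell}]$ satisfies $\langle\rho^i\xi\rangle\le a$ for all $0\le i<\ell$.*

Integer noise added $i$ steps ago damps the frequency $\xi$ unless $\rho^i\xi$ is nearly an integer. Non-resonance limits how long a frequency can escape this damping.

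**Proposition 1** (Non-resonant factors). *If $b$ is algebraic and neither Pisot nor Salem, then $\rho$ is non-resonant. The set of resonant $\rho\in(0,1)$ has Hausdorff dimension zero.*

For example, the value $\rho=0.9985$ in the finite-shot experiments of Anonymous (2026) is non-resonant.

**Theorem 1** (Geometric proximity implies certification). *Assume (A1)–(A3). There are constants $C,c_0$ such that, if $K\ge1$ and*
$$K\le e^{c_0n}\quad\text{or}\quad\rho\text{ is non-resonant},\tag{2}$$
*then for every $\epsilon\ge0$,*
$$\mathcal S_\epsilon(K)\le C\min\Big\{(\sqrt n\,w_K)^{1/2}+\frac1{\sqrt n},\ \ \sqrt n\,w_{K-1}+\frac m{\sqrt n}\Big\}.\tag{3}$$

Thus any geometric bound of order $o(n^{-1/2})$ is a certificate, however it was obtained.

Appendix A gives the proof. Its main step shows that $P_{Z,K}$ has almost no structure below the lattice spacing $h_Z$. The initialization smooths scales below $h_Z\rho^K$, and a Fourier argument handles the first $e^{c_0n}$ scales $h_Z\rho^L$. For the scales in between, we extract independent uniform digits from the dependent gradients and use non-resonance to obtain a summable error.

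### 3.3 Exact Sensitivity under Common Contraction

We say that *common contraction* holds if both mean updates $T_Z(\theta)=\theta-\eta\nabla\mathcal L_Z(\theta)$ are $c$-Lipschitz on $\mathbb R^p$ for a fixed $c\in(0,1)$. This is a global form of the assumption in Anonymous (2026). The entries of the data-loss Hessian are bounded by $3$, so $\lambda>3p$ suffices.

**Corollary 1** (Certification without an update). *Under (A1)–(A3) and common contraction, $w_K\le Cm/n$ for every $K$. If (2) holds, then $\mathcal S_\epsilon(K)\le Cm/\sqrt n$.*

Let $\theta_Z$ be the fixed point of $T_Z$. Let $A=I-\eta\nabla^2\mathcal L_D(\theta_D)$, and let $V$ be the average over $z\in D$ of the covariance of $G_z$ at $\theta_D$. Define
$$\Sigma=\eta^2\sum_{i\ge0}A^iVA^i,\qquad \mu=\sqrt n\,\big|\Sigma^{-1/2}(\theta_D-\theta_R)\big|.$$
Let $\bar g_F,\bar g_R$ be the average exact data gradients of $F$ and $R$ at $\theta_D$, and let $\Phi$ be the standard normal distribution function.

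**Theorem 2** (Limiting deletion sensitivity). *Assume (A1)–(A3), common contraction and (2). Along any sequence of instances with $n\to\infty$, $m=o(n)$ and $\sqrt n\,c^K\to0$, and for each fixed $\epsilon\ge0$,*
$$\mathcal S_\epsilon(K)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big)+o(1),\tag{4}$$
*where the main term is zero if $\mu=0$. With $\mu_0=m\sqrt{M/n}\,|\bar g_F-\bar g_R|$,*
$$\frac12\sqrt{\frac{1-c}{p(1+c)}}\;\mu_0\ \le\ \mu\ \le\ \frac{\sqrt{2/\kappa^3}}{1-c}\;\mu_0.\tag{5}$$

If $|\bar g_F-\bar g_R|$ stays bounded away from zero, the sensitivity therefore tends to zero when $m\ll\sqrt n$ and to one when $\sqrt n\ll m\ll n$.

Eq. 5 also separates the roles of the two kinds of noise. Channel noise attenuates the deletion signal. For readout depolarization, $|\bar g_F-\bar g_R|\le2(1-q)(2-q)\sqrt p$, which contains the channel factor found by Anonymous (2026). Shot noise masks the remaining signal, and $\mu$ scales as $\sqrt M$. Appendix B proves both statements of this section.

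### 3.4 Failure of Certification at Pisot Weight Decay

Condition (2) cannot be dropped.

**Theorem 3** (Maximal sensitivity at finite shots). *Let $b$ be a Pisot number. Fix any circuit $f^0$ satisfying (A1), any $D$, any nonempty $F\subsetneq D$, any finite $M$ and any initialization law. Apply readout depolarization, so that $f=(1-q)f^0$. There is a set $\mathcal E\subset(0,1)$, finite in every interval $[q_0,1]$ with $q_0>0$, such that for all $q\in(0,1]\setminus\mathcal E$ and $\epsilon\ge0$,*
$$\lim_{K\to\infty}\mathcal S_\epsilon(K)=1.$$

The distinguishing test reads one coordinate $\theta_1$ of the released parameter. For a suitable fixed $\xi$, it thresholds
$$\frac1K\sum_{i=1}^K\cos\big(2\pi\xi\,b^{K-i}\theta_1\big).\tag{6}$$
Such a test still succeeds if both runs divide their gradient sums by the same number, so the failure is not caused by mismatched lattices. Appendix C.2 gives the proof.

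**Corollary 2** (Arithmetic dichotomy). *Let $b$ be algebraic and not Salem, and let $\lambda>3p$. Fix a circuit satisfying (A1), an initialization satisfying (A3), and a sequence $(D_n,F_n)$ with $1\le m=o(\sqrt n)$. For all but countably many readout strengths $q\in(0,1]$,*
$$\lim_{n\to\infty}\ \sup_K\mathcal S_\epsilon(K)=\begin{cases}1&\text{if }b\text{ is Pisot},\\0&\text{otherwise},\end{cases}$$
*while $\sup_Kw_K=O(m/n)$ in both cases.*

This follows from Proposition 1, Corollary 1 and Theorem 3, by taking the union of the exceptional sets over $n$. For rational $\eta\lambda$, the certificate is permanent exactly when $1/(1-\eta\lambda)$ is not an integer.

## 4 Conclusion

With a noisy readout and a hidden initialization, finite-shot training turns geometric proximity into certified unlearning. The certificate lasts for an exponential number of steps at every weight decay, and its survival beyond that point is an arithmetic question. A Gaussian model of shot noise gives the correct limiting sensitivity under (2), but misses the long-run failure at Pisot factors.

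**Limitations.** The unbounded horizon remains open for Salem bases and for a zero-dimensional set of transcendental bases. Our constants are unoptimized and at least exponential in $Mp$, so they give no numerical certificate for small datasets. We do not reach the regime $\delta\ll1/n$ customary in differential privacy. The analysis assumes full-batch training in exact arithmetic, and we report no experiments. By Corollary 1, the test (6) needs exponentially long training in the setting of Corollary 2, so it is not a practical attack. It detects the deletion but need not recover the deleted content.

## A Proof of the Certification Theorem

We first estimate one update. We then treat the coarse, fine and intermediate scales below the lattice spacing, and combine them to prove Theorem 1.

### A.1 Notation and One-Step Estimates

We write $\|\cdot\|$ for the total variation norm of a signed measure, which is the $L^1$ norm for a density. Translation by $v$ is $\tau_v$, and $\hat\nu(s)=\int e^{-2\pi\mathrm ist}\nu(dt)$. Since (3) is trivial for bounded $n$, we assume that $n$ is large.

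Fix $Z\in\{D,R\}$ and a coordinate $j$. Put $h=h_Z\asymp1/n$ and $P_k=P_{Z,k}$. Let $Q_\theta$ be the law of $X_k$ given $\Theta_{k-1}=\theta$, and let $\mathsf T$ be the Markov operator of (1). For an integrable function $\chi$ on $\mathbb R$ and a finite measure $P$ on $\mathbb R^p$, define
$$\chi\circledast P=\int\chi(t)\,\tau_{hte_j}P\,dt.$$

**Lemma 1** (One update). *Uniformly in $\theta$: (a) $\|Q_\theta-\tau_{e_j}Q_\theta\|\le C/\sqrt n$; (b) $\|\partial_{\theta_j}Q_\theta\|\le C\sqrt n$.*

*Proof.* By (A2), each possible shot record of one example has probability at least $\varpi=(\kappa/2)^{M(2p+1)}$. The example contributes $0$ to $X_k$ if all its forward shots equal $y$. It contributes $e_j$ if exactly one forward shot differs from $y$, and the counts of $+1$ in the two shifted batches differ by $y$ in coordinate $j$ and by zero elsewhere.

Its contribution is therefore a mixture in which the uniform law on $\{0,e_j\}$ has weight $2\varpi$. Consequently,
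$$Q_\theta\text{ is a mixture of translates of }\mathrm{Bin}(N,\tfrac12)\,e_j,\qquad N\sim\mathrm{Bin}(|Z|,2\varpi).\tag{7}$$
A unit shift changes $\mathrm{Bin}(N,\frac12)$ by twice its largest atom, which is at most $2/\sqrt{N+1}$. Since $\mathbb E(N+1)^{-1}\le(2\varpi|Z|)^{-1}$, this proves (a).

The score of the full shot record is a sum of $O(n)$ independent centered terms, each of variance $(\partial_jf)^2/(1-f^2)\le1/\kappa$. The norm in (b) is at most the expected absolute score. □

### A.2 Coarse and Fine Scales

Fix a Schwartz function $\varphi$ such that $\hat\varphi$ is even, equals $1$ on $[-\frac14,\frac14]$, and is supported in $[-\frac12,\frac12]$. For any function $\chi$, write $\chi_L(t)=b^L\chi(b^Lt)$.

**Lemma 2** (Coarse scales). *There is $c_0>0$ such that, for $1\le J\le\min\{K,e^{c_0n}\}$,*
$$\|(\varphi_{J-1}-\varphi)\circledast P_K\|\le Ce^{-c_0n}.$$

*Proof.* Put $\varepsilon_0=\rho(1-\rho)/4$. We truncate $Q_\theta(x)$ in frequency, first in $\theta_j$ and then in $x_j$.

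By (A1), replacing $\theta_j$ by $\theta_j+\mathrm it$ changes the real part of $f$ by $O(t^2)$ and adds an imaginary part $O(t)$. For small $|t|$, (A2) then shows that the two complex outcome probabilities of a shot have moduli summing to at most $1+Ct^2$. Hence $\|Q_{\theta+\mathrm ite_j}\|\le e^{Cnt^2}$.

Shifting the contour, the coefficient of $e^{\mathrm ik\theta_j}$ in $Q_\theta$ has norm at most $e^{Cnt^2-|kt|}$. Let $Q^\circ_\theta$ keep only the terms with $|k|\le2\pi\varepsilon_0/h$. This cutoff has order $n$, so a small constant $t$ gives $\|Q_\theta-Q_\theta^\circ\|\le Ce^{-c_1n}$.

Next let $\omega$ be a summable sequence whose Fourier series $\hat\omega(s)$ is smooth, equals $1$ when $\langle s\rangle\le\varepsilon_0/2$, and vanishes when $\langle s\rangle\ge\varepsilon_0$. The $\ell^1$ norm of a sequence is at most a constant times the $C^1$ norm of its Fourier series. Therefore
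$$\|(\delta_0-\omega)*\mathrm{Bin}(N,\tfrac12)\|\le C(N+1)\cos^N(\pi\varepsilon_0/2).$$
Let $\tilde Q_\theta$ be $Q^\circ_\theta$ convolved with $\omega$ in $x_j$. Averaging in (7), and decreasing $c_1$ if needed, gives $\sup_\theta\|Q_\theta-\tilde Q_\theta\|\le Ce^{-c_1n}$. Let $\tilde{\mathsf T}$ be the corresponding signed operator. With $c_0=c_1/2$ and $J\le e^{c_0n}$,
$$\|\mathsf T^J-\tilde{\mathsf T}^J\|\le(1+Ce^{-c_1n})^J-1\le Ce^{-c_0n}.\tag{8}$$

Say that a signed measure $P$ *vanishes at $s$* if $\int e^{-2\pi\mathrm is\theta_j/h}\,u(\theta)\,P(d\theta)=0$ for every bounded measurable $u$ not depending on $\theta_j$. For $\tilde{\mathsf T}P$, this integral has the form
$$\hat\omega(s)\sum_{|k|\le2\pi\varepsilon_0/h}\int e^{-2\pi\mathrm i\rho s\theta_j/h+\mathrm ik\theta_j}\,u_k(\theta)\,P(d\theta),$$
where the $u_k$ are bounded and do not depend on $\theta_j$. So $\tilde{\mathsf T}P$ vanishes at $s$ if $\langle s\rangle\ge\varepsilon_0$, or if $P$ vanishes throughout $[\rho s-\varepsilon_0,\rho s+\varepsilon_0]$.

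We claim that $\tilde{\mathsf T}^JP$ vanishes whenever $\varepsilon_0<|s|<\frac14+\frac12b^{J-1}$. The first alternative covers $\varepsilon_0<|s|\le\frac34$ for every $J\ge1$, which proves the case $J=1$. If $\frac34<|s|<\frac14+\frac12b^J$, then
$$\rho|s|-\varepsilon_0>\varepsilon_0,\qquad\rho|s|+\varepsilon_0<\tfrac14+\tfrac12b^{J-1},$$
so the second alternative gives the inductive step.

The transform of $\varphi_{J-1}-\varphi$ is supported in $\frac14\le|s|\le\frac12b^{J-1}$. Thus $(\varphi_{J-1}-\varphi)\circledast\tilde{\mathsf T}^JP_{K-J}=0$, and (8) completes the proof. □

**Lemma 3** (Fine scales). *For every $K\ge1$, $\|P_K-\varphi_{K-1}\circledast P_K\|\le C/\sqrt n$.*

*Proof.* The joint density of $(\Theta_0,X_1,\dots,X_K)$ is $\pi_0(\theta_0)\prod_kQ_{\theta_{k-1}}(x_k)$, where $\theta_k$ follows (1). Shifting $\theta_0$ by $te_j$ with the $x_k$ fixed shifts $\theta_k$ by $\rho^kte_j$. Replace the factors one at a time. By (A3) and Lemma 1(b), the joint density changes in norm by at most $|t|(\|\partial_j\pi_0\|+C\sqrt n\sum_k\rho^k)$. Hence
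$$\|P_K-\tau_{\rho^Kte_j}P_K\|\le C\sqrt n\,|t|.$$
Since $\int\varphi=1$, the norm in the lemma is at most $C\sqrt n\,hb\int|t\varphi(t)|\,dt$. □

### A.3 Extracting Independent Digits

Fix an integer $B\ge2$. For a finite set $I$ of integers, let $\nu_I$ be the law of $\sum_{i\in I}\rho^iU_i$, where the $U_i$ are independent and uniform on $\{0,\dots,B-1\}$. Enlarging $I$ convolves $\nu_I$ with a probability measure, so it cannot increase $\|\chi*\nu_I\|$.

For $\alpha\in(0,1)$, let $(\Lambda_i)_{i\in\mathbb Z}$ be independent nonnegative integers with $\Pr(\Lambda_i>r)=\alpha\rho^r$ for integers $r\ge0$. Define the stationary random set
$$S=\mathbb Z\setminus\bigcup_i\,[i,i+\Lambda_i).$$
A union bound gives $\Pr(i\notin S)\le\alpha/(1-\rho)$.

The next lemma adapts the random-memory representation of Kalikow (1990) and Comets et al. (2002).

**Lemma 4** (Reduction to independent digits). *There is a constant $C_B$, depending also on $B$, such that if $\alpha=C_B/\sqrt n<1$, then for every integrable $\chi$,*
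$$\|\chi\circledast P_K\|\le\mathbb E\,\|\chi*\nu_{S\cap[0,K)}\|.$$

*Proof.* Condition on $\Theta_0$. Write $X_k=Y_k+U_ke_j$, where $0\le U_k<B$ and $B$ divides the $j$th coordinate of $Y_k$.

Fix a step $k$ and a history. For $1\le r\le k$, let $Q^{(r)}(x)$ be the minimum of $Q_\theta(x)$ over all values $\theta$ of $\Theta_{k-1}$ obtained by changing $U_1,\dots,U_{k-r}$ and keeping the other variables fixed. In particular, $Q^{(k)}=Q_{\Theta_{k-1}}$. These values of $\theta$ lie on a segment in direction $e_j$ of length at most $hB\rho^{r-1}/(1-\rho)$. Integrating $|\partial_{\theta_j}Q_\theta(x)|$ along it and using Lemma 1(b) gives
$$1-\|Q^{(r)}\|\le CB\rho^r/\sqrt n.$$

Also put $Q^{(0)}(y+ue_j)=\min_{0\le u'<B}Q^{(1)}(y+u'e_j)$ and $Q^{(-1)}=0$. By Lemma 1(a) and the preceding bound,
$$\|Q^{(1)}-Q^{(0)}\|\le B\,\|Q^{(1)}-\tau_{e_j}Q^{(1)}\|\le CB^2/\sqrt n.$$
So $Q^{(r)}$ increases with $r$, and for a suitable $C_B$ we have $1-\|Q^{(r)}\|\le\alpha\rho^r$ for $0\le r\le k$.

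Generate $X_k$ together with a memory length $\Lambda'_k$, by giving $(X_k,\Lambda_k')=(x,r)$ the conditional probability $Q^{(r)}(x)-Q^{(r-1)}(x)$. This preserves the law of training. Among the $U_i$, this probability involves only those with $k-r<i\le k$.

Call $i\in\{1,\dots,K\}$ *free* if it lies in no interval $(k-\Lambda_k',k]$. The joint probability of $(Y,U,\Lambda')$ is the product of the conditional probabilities above, so it does not involve the free $U_i$. Given all other variables, these are therefore independent and uniform. By (1), $\Theta_K$ is then a constant vector plus $he_j\sum_{i\text{ free}}\rho^{K-i}U_i$. Thus
$$\|\chi\circledast P_K\|\le\mathbb E\|\chi*\nu_{S'}\|,\qquad S'=\{K-i:i\text{ free}\}.$$

Finally, $\Pr(\Lambda_k'>r\mid\Lambda_1',\dots,\Lambda'_{k-1})\le\alpha\rho^r$. Successive quantile coupling gives $\Lambda'_k\le\Lambda_{K-k}$ for all $k$, and hence $S'\supseteq S\cap[0,K)$. □

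### A.4 Intermediate Scales

In this subsection $\rho$ is non-resonant with constant $a$, and $\Gamma=\lceil1/a\rceil$. Put $\psi=\varphi-\varphi_{-1}$, so that $\psi_L=\varphi_L-\varphi_{L-1}$. Fix a Schwartz function $\Psi$ whose transform is compactly supported in $\mathbb R\setminus\{0\}$ and equals $1$ on the support of $\hat\psi$.

Finding a good scale through entropy and multiplying the gains of disjoint blocks follows Varjú (2019). The use of Gaussian smoothing for this purpose follows Kittle (2024).

**Lemma 5** (One block). *For every $\zeta>0$ there are $B,\alpha_0,\ell_0$, depending only on $\rho$ and $\zeta$, with the following property. If $\alpha\le\alpha_0$ and $\ell\ge\ell_0$, then some integer $N(\ell)\in[(1+a/4)\ell,\,2\ell]$ satisfies*
$$\mathbb E\,\|\Psi_{N(\ell)}*\nu_{S\cap[0,\ell)}\|\le\zeta.$$

*Proof.* Constants in this proof do not depend on $B,\alpha,\ell$. Put $I=S\cap[0,\ell)$, $\nu=\nu_I$ and $\sigma_0=\rho^{(1+a)\ell}$. Let $g_\sigma$ be the centered Gaussian density with standard deviation $\sigma$.

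Partition $\mathbb R/\mathbb Z$ into $\Gamma$ equal arcs, one centered at $0$. Label a frequency $\xi$ by the arcs containing $\rho^i\xi$ for $0\le i<\ell$. In any interval of length $1/\sigma_0$, two frequencies with the same label differ by at most $1$, by Definition 1 applied to their difference. So each label occupies measure at most $1$ in that interval.

Outside the central arc, the transform of a uniform digit has modulus at most $1/(2B\langle s\rangle)\le\Gamma/B$. Summing over labels, the integral of $|\hat\nu|^2$ over the interval is at most $\Gamma^{\ell-|I|}(1+\Gamma^3/B^2)^\ell$. Covering $\mathbb R$ by such intervals and using Plancherel's theorem gives
$$\int(\nu*g_{\sigma_0})^2\le C\,\Gamma^{\ell-|I|}(1+\Gamma^3/B^2)^\ell.$$

Let $H$ denote differential entropy. Jensen's inequality gives $H(u)\ge-\log\int u^2$ for a density $u$. The variance of $\nu$ is at most $CB^2$, so $H(\nu*g_1)\le\log(CB)$. Since $\mathbb E(\ell-|I|)\le C\alpha\ell$,
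$$\mathbb E\big[H(\nu*g_1)-H(\nu*g_{\sigma_0})\big]\le C(\log B+\alpha\ell+\ell/B^2).\tag{9}$$
For $u=\nu*g_\sigma$, de Bruijn's identity and Cauchy–Schwarz give
$$\frac{dH(u)}{d\log\sigma}=\sigma^2\int\frac{(u')^2}u\ \ge\ \|\sigma g_\sigma'*\nu\|^2.$$

The range $[\sigma_0,\rho^{(1+a/2)\ell}]$ has logarithmic length $(a\ell/2)\log b$. By (9), some deterministic $\sigma$ in this range satisfies
$$\mathbb E\|\sigma g_\sigma'*\nu\|^2\le C\big(\ell^{-1}\log B+\alpha+B^{-2}\big).$$
Take $N=\lfloor\log\sigma/\log\rho\rfloor$. It lies in the stated range for large $\ell$, and $\sigma\le\rho^N<b\sigma$.

Dividing Fourier transforms gives $\Psi=\chi*g_1'$ for a Schwartz function $\chi$. Therefore
$$\|\Psi_N*\nu\|\le\|\chi\|\,\|\rho^Ng'_{\rho^N}*\nu\|\le b\,\|\chi\|\,\|\sigma g_\sigma'*\nu\|.$$
Choose $B$ large, then $\ell_0$ large and $\alpha_0$ small. □

**Lemma 6** (Summable error). *For $n\ge C$ and $C\le L\le K$, $\|\psi_L\circledast P_K\|\le CL^{-2}$.*

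*Proof.* Apply Lemma 5 with $\zeta=(12\Gamma)^{-6}$. This fixes $B$, and $\alpha=C_B/\sqrt n\le\alpha_0$ for large $n$. For $0\le u<u_0:=\lfloor\log L/(3\log(12\Gamma))\rfloor$, put
$$\ell_u=\lceil\sqrt L\rceil(12\Gamma)^u,\qquad I_u=\big[L-N(\ell_u),\ L-N(\ell_u)+\ell_u\big).$$
For large $L$ we have $\ell_0\le\ell_u\le L/2$, so $I_u\subset[L-2\ell_u,\,L-a\ell_u/4)\subset[0,L)$. The block $I_{u+1}$ lies below $L-3\ell_u$, so distinct blocks are at least $\sqrt L$ apart.

Define $S^\flat\supseteq S$ by removing from $\mathbb Z$ only the intervals $[i,i+\Lambda_i)$ with $\Lambda_i\le\sqrt L$. The sets $S^\flat\cap I_u$ depend on disjoint families of the $\Lambda_i$, so they are independent. The probability that $S^\flat$ and $S$ differ on $[0,L)$ is at most
$$L\,\mathbb E\big[\Lambda_0\mathbf 1\{\Lambda_0>\sqrt L\}\big]\le CL^{-2}.$$

When they agree, the identity $\psi_L=\psi_L*\Psi_L*\dots*\Psi_L$ gives
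$$\|\psi_L*\nu_{S\cap[0,K)}\|\le\|\psi\|\prod_{u<u_0}\|\Psi_L*\nu_{S^\flat\cap I_u}\|.$$
The factors are independent. Each has mean at most $\zeta$, by $S^\flat\supseteq S$, stationarity, rescaling and Lemma 5. When the sets differ, the left side is at most $\|\psi\|$. Since $\zeta^{u_0}\le CL^{-2}$, Lemma 4 finishes the proof. □

### A.5 Translation Stability and Proof of Theorem 1

**Proposition 2** (Translation stability). *Under (A1)–(A3) and (2), for all $K\ge1$ and $v\in\mathbb R^p$,*
$$\|P_{Z,K}-\tau_vP_{Z,K}\|\le C\big(\sqrt n\,|v|+n^{-1/2}\big).\tag{10}$$

*Proof.* With $J=\min\{K,\lfloor e^{c_0n}\rfloor\}$, write
$$P_K-\varphi\circledast P_K=(P_K-\varphi_{K-1}\circledast P_K)+\sum_{L=J}^{K-1}\psi_L\circledast P_K+(\varphi_{J-1}-\varphi)\circledast P_K.$$
The sum is empty if $K\le e^{c_0n}$. By Lemmas 2, 3 and 6, the right side has norm at most $C/\sqrt n$.

For $1\le t\le2$, the function $2\pi\mathrm is\,\hat\varphi(ts)/(1-e^{-2\pi\mathrm is})$ is smooth and supported in $[-\frac12,\frac12]$, with derivatives bounded uniformly in $t$. Hence
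$$\big(t^{-1}\varphi(\cdot/t)\big)'=\chi^{(t)}*(\delta_0-\delta_1),\qquad\|\chi^{(t)}\|\le C.\tag{11}$$
Take $t=1$ and apply Lemma 1(a) to the last update. This gives $\|\varphi'\circledast P_K\|\le C/\sqrt n$. Translating $\varphi\circledast P_K$ by $v_je_j$ thus changes it by at most $C|v_j|/(h\sqrt n)\le C\sqrt n\,|v_j|$. Summing over $j$ proves (10). □

*Proof of Theorem 1.* It suffices to bound $\|P_{D,K}-P_{R,K}\|$, which is at least $2\mathcal S_\epsilon(K)$.

For the first bound, convolve both laws with $\mathcal N(0,\sigma^2I)$. By (10), each changes by at most $C(\sqrt n\sigma+n^{-1/2})$. By optimal coupling, the smoothed laws differ by at most $Cw_K/\sigma$. Take $\sigma^2=w_K/\sqrt n$. The case $w_K=0$ is trivial.

For the second bound we use the last update, as in one-shot coupling (Roberts & Rosenthal, 2002). Put $\Pi(\theta)=\prod_jh_R^{-1}\varphi(\theta_j/h_R)$. By (10), convolution with $\Pi$ changes each law by at most $C/\sqrt n$.

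For a finite signed measure $Q$ on $\mathbb Z^p$, let $Q^h$ be its image under $x\mapsto hx$. For $h\in[h_D,h_R]$, Eq. 11 with $t=h_R/h$ gives
$$\|\partial_j\Pi*Q^h\|\le Cn\,\|Q-\tau_{e_j}Q\|.\tag{12}$$
By (12) and Lemma 1, the map $\theta\mapsto\Pi*\mathsf T_D\delta_\theta=\tau_{\rho\theta}(\Pi*Q_{D,\theta}^{h_D})$ is $C\sqrt n$-Lipschitz. Therefore
$$\|\Pi*\mathsf T_D(P_{D,K-1}-P_{R,K-1})\|\le C\sqrt n\,w_{K-1}.$$

It remains to show that $\|\Pi*(\mathsf T_D-\mathsf T_R)\delta_\theta\|\le Cm/\sqrt n$ for every $\theta$. Write $Q=Q_{R,\theta}$. The deleted examples add an independent integer vector of length at most $Cm$, so Lemma 1(a) gives $\|Q_{D,\theta}-Q\|\le Cm/\sqrt n$.

To change the lattice spacing, differentiate:
$$\partial_h(\Pi*Q^h)=-\sum_j\partial_j\Pi*(x_jQ)^h.$$
Since $|x_j|\le Cn$ on the support of $Q$, Lemma 1(a) gives $\|x_jQ-\tau_{e_j}(x_jQ)\|\le C\sqrt n$. By (12), the derivative has norm at most $Cn^{3/2}$. Integrating over $[h_D,h_R]$, whose length is at most $Cm/n^2$, completes the proof. □

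## B Contractive Training

Write the update as $\Theta_{Z,k+1}=T_Z(\Theta_{Z,k})-\eta\,\Xi_{Z,k}$. Here $\Xi_{Z,k}$ is the average over $z\in Z$ of the conditionally centered estimates $\tilde G^Z_z$.

### B.1 Proof of Corollary 1

We use the coupled recursion of Anonymous (2026), with shared measurement randomness. Start both runs at the same point. For each shot of a retained example, let both runs threshold the same uniform random variable. With $\Delta_k=\Theta_{D,k}-\Theta_{R,k}$, the two outcomes differ with conditional probability at most $C|\Delta_k|$.

Put $u_k^2=\mathbb E|\Delta_k|^2$, and decompose
$$\Xi_{D,k}-\Xi_{R,k}=\frac1n\sum_{z\in R}(\tilde G_z^D-\tilde G_z^R)+\frac1n\sum_{z\in F}\tilde G_z^D-\frac m{n(n-m)}\sum_{z\in R}\tilde G_z^R.$$
Each sum has bounded terms that are independent and centered given the joint history. The second moment is therefore at most $C(u_k/n+m/n^2)$. Also $\sup|T_D-T_R|\le Cm/n$. The noise is orthogonal to the mean update, so
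$$u_{k+1}^2\le(cu_k+Cm/n)^2+C(u_k/n+m/n^2)\le\frac{1+c^2}2\,u_k^2+C\frac{m^2}{n^2}.$$
Since $u_0=0$, we get $w_k\le u_k\le Cm/n$. The second bound in (3) gives the certificate. □

### B.2 Proof of Theorem 2

**Bounds on $\mu$.** Given $\hat f$, the coordinates of $G_z$ are independent. By (A2), $\mathbb E(\hat f-y)^2\ge\kappa^2$, and $(\hat f_{j,+}-\hat f_{j,-})/2$ has variance at least $\kappa/(2M)$. The law of total covariance gives $V\succeq\kappa^3I/(2M)$.

By the variance formula for a product of independent variables, each coordinate of $G_z$ has variance at most $2/M+1/M+1/(2M^2)\le4/M$. Since $A$ has operator norm at most $c$,
$$\frac{\eta^2\kappa^3}{2M}I\preceq\Sigma\preceq\frac{4p\eta^2}{M(1-c^2)}I.$$
Moreover, $\theta_D-T_R(\theta_D)=-\eta\frac mn(\bar g_F-\bar g_R)$. By contraction, its length lies between $(1-c)|\theta_D-\theta_R|$ and $(1+c)|\theta_D-\theta_R|$. Together these prove (5).

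**Weak convergence.** It suffices to prove (4) along subsequences on which $A$ and $V$ converge. Then $\Sigma$ tends to some $\Sigma_\infty\succ0$. Since $|\theta_D-\theta_R|\le Cm/n\to0$, the corresponding matrices for $R$ have the same limits.

Fix $Z$ and put $W_k=\sqrt n(\Theta_{Z,k}-\theta_Z)$. The data gradients are bounded, so $|\theta_Z|\le C$. From $\mathbb E|W_{k+1}|^2\le c^2\mathbb E|W_k|^2+C$ and $\sqrt n\,c^K\to0$, we obtain $\mathbb E|W_{K-J}|^2\le C+o(1)$ for each fixed $J$. Taylor expansion over the last $J$ steps gives
$$W_K=A^JW_{K-J}-\eta\sum_{i<J}A^i\sqrt n\,\Xi_{Z,K-1-i}+o_{\Pr}(1).$$

Given the past, each $\sqrt n\,\Xi_{Z,k}$ here is a normalized sum of independent bounded variables, with covariance $V+o_{\Pr}(1)$. Its conditional characteristic function is thus $e^{-t^\top Vt/2}+o_{\Pr}(1)$. By successive conditioning, these $J$ vectors converge jointly to independent Gaussians. The term $A^JW_{K-J}$ has limiting $L^2$ norm at most $Cc^J$. Letting $J\to\infty$ shows that $W_K\Rightarrow\mathcal N(0,\Sigma_\infty)$.

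**Total variation.** By (10), convolution with $\mathcal N(0,\sigma^2I)$ changes the law of $W_K$ by at most $C\sigma+o(1)$. For fixed $\sigma$, the smoothed densities converge pointwise, and hence in $L^1$ by Scheffé's lemma. Letting $\sigma\to0$ gives
$$\|P_{Z,K}-\mathcal N(\theta_Z,\Sigma/n)\|\to0\qquad(Z=D,R).$$
Replacing both laws by these Gaussians changes each hockey-stick divergence by $o(1)$. For Gaussians with a common covariance and Mahalanobis distance $\mu$, both divergences equal the main term of (4) (Balle & Wang, 2018). □

## C Arithmetic of the Weight Decay

### C.1 Proof of Proposition 1

Suppose that $\xi\in(1,b^{(1+a)\ell}]$ satisfies $\langle\rho^i\xi\rangle\le a$ for $0\le i<\ell$. Put $x=\rho^{\ell-1}\xi\le b^{1+a\ell}$, and write
$$xb^t=N_t+e_t,\qquad N_t\in\mathbb Z,\quad|e_t|\le a,\quad0\le t<\ell.$$
Note that $N_{\ell-1}\ge1$.

**Algebraic bases.** This is a standard recurrence argument; compare Bufetov & Solomyak (2014). Let $\sum_{i=0}^da_iz^i$ be the minimal integer polynomial of $b$, and take $a<1/\sum_i|a_i|$. The integer $\sum_ia_iN_{t+i}=-\sum_ia_ie_{t+i}$ has modulus below one, so it vanishes. Hence $N_t=\operatorname{Tr}(\beta b^t)$ for all $t<\ell$ and some nonzero $\beta\in\mathbb Q(b)$.

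Both $\beta$ and $\beta b^{\ell-d}$ have integer coordinates in the trace-dual basis of $1,b,\dots,b^{d-1}$. These coordinates are the first $d$ and the last $d$ of the $N_t$, respectively. So, for a fixed integer $q_*\ge1$, both $q_*\beta$ and $q_*\beta b^{\ell-d}$ are algebraic integers. Also, every conjugate of $\beta$ has modulus at most $Cb^{a\ell}$.

If $b$ is not an algebraic integer, it has negative valuation at some prime ideal. That ideal divides $q_*\beta$ at least $\ell-d$ times, so
$$2^{\ell-d}\le|\mathrm{Norm}(q_*\beta)|\le Cb^{ad\ell}.$$

Otherwise, since $b$ is neither Pisot nor Salem, it has a conjugate $b'\ne b$ with $|b'|>1$. The sequence $e_t=xb^t-\operatorname{Tr}(\beta b^t)$ is a linear combination of the $t$th powers of the conjugates of $b$. Inverting the Vandermonde system for its last $d$ values gives $|\beta'|\,|b'|^\ell\le C$, where $\beta'$ is the corresponding conjugate of $\beta$. Thus
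$$1\le|\mathrm{Norm}(q_*\beta)|\le C|b'|^{-\ell}b^{ad\ell}.$$

In either case, a sufficiently small $a$ gives a contradiction for all large $\ell$.

**The exceptional set.** We use the argument of Erdős (1940) and Kahane (1971). Restrict to $b\in[b_1,b_2]\subset(1,\infty)$, and take $a<1/(2(b_2+2)^2)$. Put $\epsilon_t=N_{t+1}-bN_t$, so that $|\epsilon_t|\le(b+1)a<1$. If $N_t=0$ then $N_{t+1}=0$, so every $N_t$ is at least $1$. Furthermore,
$$\big|N_{t+2}-N_{t+1}^2/N_t\big|=\big|\epsilon_{t+1}-\epsilon_t(b+\epsilon_t/N_t)\big|\le a(b+1)(b+2)<\tfrac12.$$

So $(N_0,N_1)$ determines the whole sequence, and there are at most $Cb_2^{2a\ell}$ such pairs. Since $x\ge\frac12$, we also have $|b-N_{\ell-1}/N_{\ell-2}|\le Cb_1^{-\ell}$.

For infinitely many $\ell$, a resonant base therefore lies in one of $Cb_2^{2a\ell}$ prescribed intervals of length $Cb_1^{-\ell}$. The set of such bases has Hausdorff dimension at most $2a\log b_2/\log b_1$. Let $a\to0$, and take a countable union of ranges $[b_1,b_2]$. □

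### C.2 Proof of Theorem 3

The frequencies in (6) come from Erdős (1939). We show that the statistic converges under each training run, and that its two limits differ. In this subsection constants may depend on the entire instance.

**The stationary record process.** Let $\Omega$ be the finite set of shot records for one update on $Z$, and let $X(\omega)$ be the integer vector in (1). At parameter $\theta$, the record $\omega$ has probability
$$g_q(\omega\mid\theta)=\prod_{\text{shots }s}\frac{1+(1-q)\,\omega_sf_s^0(\theta)}2,$$
where $f_s^0$ is the mean of shot $s$ before readout depolarization. This is positive for $q\in(0,2)$. Associate with an infinite past the parameter $\theta=h_Z\sum_{i\ge0}\rho^iX(\omega_{-i})$.

Then $\log g_q$ is a Hölder function of the record sequence: its dependence on a distant record decays exponentially. Its power series in $1-q$ has coefficients of bounded Hölder norm, so it is real-analytic in $q\in(0,2)$ in that norm.

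We use the following standard theorem (Walters, 1975; Parry & Pollicott, 1990, Chapters 1–4). *On a finite alphabet, strictly positive Hölder conditional probabilities determine a unique stationary process, and this process is ergodic. If their logarithms depend real-analytically on a parameter in Hölder norm, then the stationary expectation of any Hölder function of the two-sided sequence is real-analytic in that parameter.*

**Convergence of the statistic.** Put $r=|R|$ and $\xi=unrM^2/(2\eta)$, where the positive integer $u$ is chosen below. The numbers $N_Z=\xi h_Z$ are the integers $N_D=ur$ and $N_R=un$.

Define $d_t=b^t$ for $t<0$ and $d_t=b^t-\operatorname{Tr}(b^t)$ for $t\ge0$. Because $b$ is Pisot, $d_t\equiv b^t\pmod1$ and $d_t$ decays exponentially as $|t|\to\infty$. So
$$\Upsilon_Z(\omega)=\cos\Big(2\pi N_Z\sum_{t\in\mathbb Z}d_t\,X(\omega_t)_1\Big)$$
is Hölder. Its stationary mean $E_Z(q)$ is therefore real-analytic on $(0,2)$.

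By (1),
$$\xi b^{K-i}(\Theta_{Z,K})_1\equiv\xi\rho^i(\Theta_0)_1+N_Z\sum_{k=1}^Kd_{k-i}\,X(\omega_k)_1\pmod1.$$
Thus (6) differs by $O((1+|\Theta_0|)/K)$ from the average of $\Upsilon_Z$ over $K$ successive shifts, however the records are extended to the past. By the ergodic theorem and conditioning on the past, (6) converges almost surely to $E_Z(q)$ from at least one starting parameter.

Now take any two starting parameters $\theta,\theta'$. Since $\log g_q$ is Lipschitz in the parameter, the log-likelihoods of any finite record sequence differ by at most $C\sum_k\rho^k|\theta-\theta'|$. The two laws of the infinite record sequence are therefore equivalent. So (6) converges almost surely to $E_Z(q)$ from every initialization.

**The limits differ at $q=1$.** Here all shots are independent fair signs. One example contributes $\pm Y(Y'-Y'')$ to the first coordinate of $X$, where $Y,Y',Y''$ are independent $\mathrm{Bin}(M,\frac12)$ variables. Its Fourier transform is
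$$\vartheta(s)=\mathbb E\cos^{2M}(\pi sY)\ \ge\ \Pr(Y=0)=2^{-M}.$$
We have $\vartheta(s)<1$ for $s\notin\mathbb Z$, and $-\log\vartheta(s)\le C\langle s\rangle^2$. For integers $N\ge1$, put $\gamma(N)=-\sum_{t\in\mathbb Z}\log\vartheta(Nb^t)$. Independence gives
$$E_D(1)=e^{-n\gamma(ur)},\qquad E_R(1)=e^{-r\gamma(un)}.$$

Some $t$ has $Nb^t\in[\rho/2,1/2]$, so $\gamma(N)\ge c_1>0$ uniformly in $N$. On the other hand,
$$\gamma(N)\le C\sum_t\min\{1,N^2d_t^2\}\le C(1+\log N).$$

Suppose that $E_D(1)=E_R(1)$ for every $u$. Then $\gamma(un)=(n/r)\gamma(ur)$ for every $u$. Replacing the factors of $n^i$ by $r$ one at a time gives
$$C(1+i\log n)\ge\gamma(n^i)=(n/r)^i\gamma(r^i)\ge c_1(n/r)^i.$$
This fails for large $i$, because $n>r$. We may therefore fix $u$ with $E_D(1)\ne E_R(1)$.

If both runs instead use a common spacing $h$, take $\xi=1/h$. The limits at $q=1$ are then $e^{-n\gamma(1)}$ and $e^{-r\gamma(1)}$, which also differ.

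**Conclusion.** The function $E_D-E_R$ is real-analytic on $(0,2)$ and nonzero at $1$. Its zero set $\mathcal E$ in $(0,1]$ is thus finite in every $[q_0,1]$ with $q_0>0$. For $q\notin\mathcal E$, let $B_K$ be the set of parameters at which (6) is closer to $E_D(q)$ than to $E_R(q)$. Then $P_{D,K}(B_K)\to1$ and $P_{R,K}(B_K)\to0$, so
$$\mathcal S_\epsilon(K)\ge P_{D,K}(B_K)-e^\epsilon P_{R,K}(B_K)\longrightarrow1.\qquad\square$$
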